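# A Square-Root Law for the Sample Complexity of PINNs for Elliptic Equations with Rough Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed neural network (PINN) sees the coefficients of an equation only at its training points. This paper asks how accurately such data determine the solution. We consider nondivergence elliptic equations in dimension $d$ with a $C^m$ solution and $C^\alpha$ coefficients, sampled without noise at $N$ independent uniform points. We prove that the minimax error in $H^s$, $0\le s<2$, is $N^{-(m-2+g)/d}$, where the gain $g$ is asymptotic to $\sqrt{2\alpha(m-2)}$ for small $\alpha$. For all $\alpha$, $m$ and $d$ we determine $g$ within a factor of 3. For merely continuous coefficients the gain is zero, so the $H^{1/2}$ error has the same optimal exponent as the $H^2$ error. With rough coefficients, independent uniform points are polynomially worse than freely chosen random points.

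**AMS subject classifications:** 65N15, 65Y20, 62C20

**Key words:** Physics-informed neural networks, sample complexity, minimax rate, rough coefficients.

## 1 Introduction

PINNs [14] solve a differential equation by minimizing its residual at random points. Building on [10], Jiao, Li, Sun, Wu and Yang [11] analyzed the whole training procedure for nondivergence elliptic equations. In their setting the leading coefficients are only continuous, the solution lies in $C^m$ with $m\ge3$, and the error is measured in $H^{1/2}$. For a squared error of order $\epsilon$ they prescribe $\epsilon^{-C}$ samples, with $C>52d/(m-2)$. Their loss evaluates the coefficients only at the training points. We ask how many of these samples are needed by any method at all.

Write $\beta=m-2$ and $h=N^{-1/d}$. For a known smooth operator, deterministic samples of the source give an error of order $h^\beta$; see [2] for optimal recovery results of this kind. Randomization improves the rate in weak norms [7, 8]. In $H^s$ the improved rate is $h^{\beta+\lambda}$, where
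$$\lambda:=\min\{2-s,\ d/2\}.$$
Lower bounds are also known for noisy PINN data [13, 18] and for fixed collocation points [4]. These results leave two points open. First, the operator is fixed and known. Second, they do not say whether independent sampling has a cost when the operator is sampled too. For integration and $L^q$ approximation of Sobolev functions, its cost is at most logarithmic [12].

We show that for $C^\alpha$ coefficients the optimal rate is $h^{\beta+g}$, with
$$\min\{\lambda,\sqrt{\alpha\beta}\}\le g\le\min\{\lambda,3\sqrt{\alpha\beta}\},\qquad g=\sqrt{2\alpha\beta}+\mathcal O(\alpha^{3/4})\quad(\alpha\to0).$$
For coefficients that are continuous but not Hölder, the sample complexity of a mean squared error $\epsilon$ is $\epsilon^{-d/(2m-4)+o(1)}$.

The upper bound corrects a pilot solution by a Neumann series whose terms are resolved at different scales. It draws on the Monte Carlo control variates of [9] and the truncated higher-order corrections of [15]. The lower bound compares two mixtures that vary below the sample spacing, as in [16]; see [1] for recent work on variance estimation under random design. It also uses the classical fact that effective coefficients depend on correlations of every order [3]. The new construction is a cascade of slabs, each hiding a sign in a parity. Each slab passes on a weaker field, which allows the next one to oscillate on a finer scale while the solution stays bounded in $C^m$. This cascade gives the sharp constant $\sqrt2$.

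Section 2 sets up the problem and defines the estimator. Section 3 proves the upper and lower bounds and combines them in Theorem 3.5. Three lemmas are proved in the appendices.

### 1.1 Notation

We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $N$, of the sample, and of the equation within its class. We write $X\asymp Y$ for two-sided bounds, and $X\lessapprox Y$ if $X\lesssim N^\epsilon Y$ for every $\epsilon>0$. A quantity is *negligible* if it is $\mathcal O(N^{-B})$ for every $B$. Throughout, $N$ is large, $t_+=\max\{t,0\}$ and $Jv=(D^2v,\nabla v,v)$.

## 2 Preliminaries

### 2.1 Problem set-up

Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. Fix an integer $m\ge3$ and $s\in[0,2)$. Consider
$$\mathcal Lv:=-\sum_{i,j}\kappa_{ij}\partial_i\partial_jv+\sum_i\nu_i\partial_iv+\mu v=f\ \text{ in }\mathcal D,\qquad v=\psi\ \text{ on }\partial\mathcal D.\tag{2.1}$$
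Thus $\mathcal Lv=A\cdot Jv$ with $A=(-\kappa,\nu,\mu)$. Let $\mathcal A_\omega$ consist of those $A$ for which $\kappa$ is symmetric, $\kappa\ge I/2$, $\mu\ge0$, and all entries are bounded by 2 and have modulus of continuity $\omega$. The solution satisfies $\|v_*\|_{C^m(\bar{\mathcal D})}\le1$.

Let $S_1,\dots,S_N\in\mathcal D$ and $T_1,\dots,T_N\in\partial\mathcal D$ be independent and uniform. The PINN loss is
$$\widehat{\mathcal J}(v)=\frac{|\mathcal D|}N\sum_i\big[A(S_i)\cdot Jv(S_i)-f(S_i)\big]^2+\frac{|\partial\mathcal D|}N\sum_i\big[v(T_i)-\psi(T_i)\big]^2 .$$
An *estimator* is a measurable, possibly randomized, function of the data $(S_i,A(S_i),f(S_i),T_i,\psi(T_i))_{i\le N}$. Every network trained on $\widehat{\mathcal J}$ is an estimator. The minimax error is
$$e_N(\omega):=\inf_{\hat v}\ \sup_{A\in\mathcal A_\omega,\ \|v_*\|_{C^m}\le1}\big(\mathbb E\|\hat v-v_*\|_{H^s(\mathcal D)}^2\big)^{1/2}.$$
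In the *Hölder case* $\omega(t)=c_0t^\alpha$, with $c_0>0$ and $0<\alpha\le1$, we write
$$e_N=h^{\beta+g_N},\qquad \underline g=\liminf_{N\to\infty} g_N,\qquad\overline g=\limsup_{N\to\infty} g_N .$$

### 2.2 Elliptic estimates

For $1<p<\infty$, the Dirichlet problem is uniquely solvable in $W^{2,p}$, and
$$\|z\|_{W^{2,p}(\mathcal D)}\lesssim\|\mathcal Lz\|_{L^p(\mathcal D)}+\|z\|_{C^2(\partial\mathcal D)}\tag{2.2}$$
[6, Theorem 9.15 and Lemma 9.17]. The constant is uniform over the compact set $\mathcal A_\omega$. We also use the maximum principle and the interior $W^{2,p}$ estimate [6, Theorems 9.1 and 9.11], and Schauder estimates.

Call the first $\lfloor N/2\rfloor$ interior points and all boundary points the *pilot points*. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Fix any modulus $\omega$. Outside an event of negligible probability, determined by the pilot points, the following holds for all $A\in\mathcal A_\omega$. If $\|w\|_{C^m}\lesssim1$, and $|\mathcal Lw(S_i)|\lesssim h^m$ and $|w(T_i)|\lesssim h^m$ at the pilot points, then*
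$$\|w\|_{C^2(\bar{\mathcal D})}\lessapprox h^\beta,\qquad\|w\|_{C(\partial\mathcal D)}\lessapprox h^m.$$
*Outside the same event, the pilot points are $h\log N$-dense in $\mathcal D$ and in $\partial\mathcal D$.*

### 2.3 A multiscale estimator

Consider the Hölder case and fix a target gain $g\in(0,2-s]$. On the exceptional event of Lemma 2.1, output zero.

Otherwise, choose $v_0$ in the unit ball of $C^m$ whose residuals at the pilot points are at most $h^m$. Choose $\hat A\in\mathcal A_\omega$ within $h$ of $A$ at the interior pilot points. Taking the first admissible elements of fixed dense sequences makes these choices measurable. Put
$$w=v_*-v_0,\qquad a=A-\hat A,\qquad r=\mathcal Lw=f-\mathcal Lv_0 .$$
The values of $a$ and $r$ are known at every $S_i$, and Lemma 2.1 gives
$$\|a\|_\infty\lessapprox h^\alpha,\qquad\|r\|_\infty+\|Jw\|_\infty\lessapprox h^\beta,\qquad\|w\|_{C(\partial\mathcal D)}\lessapprox h^m.\tag{2.3}$$
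Let $\hat{\mathcal L}=\hat A\cdot J$, and let $\mathcal S$ be its inverse with zero boundary values.

**Spectral blocks.** The embedding $H^2\subset H^s$ has singular values of order $i^{-(2-s)/d}$ [5, Section 3.3]. For $0\le l\le\log_2N$, let $\Pi_l$ be the $H^s$-orthogonal projection onto the singular vectors with $2^l\le i<2^{l+1}$. We estimate each $\Pi_lw$ separately. Fix $l$ and write $2^l=N^\vartheta$. Then
$$\|\Pi_l\|_{H^2\to H^s}\lesssim h^{(2-s)\vartheta},\qquad \operatorname{rank}\Pi_l=h^{-d\vartheta}.\tag{2.4}$$

**Scales.** Put $n=\lceil2/\alpha\rceil$ and, for $1\le j\le n$,
$$g_\vartheta=(1-\vartheta)g,\qquad t_j=(g_\vartheta-j\alpha)_+/\beta,\qquad\ell_j=h^{1+t_j}\in[h^3,h].\tag{2.5}$$
Partition $\mathcal D$ into cells of diameter $\lesssim\ell_j$, each containing a ball of radius $\gtrsim\ell_j$. Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta$. It is uniformly bounded on $L^p$, its norm from $L^p$ to $L^\infty$ is $\lesssim\ell_j^{-d/p}$, and $\|(I-P_j)Jw\|_\infty\lesssim\ell_j^\beta$.

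Set $\mathcal K_0=\Pi_l\mathcal S$ and $\mathcal K_j=P_jJ\mathcal S$. These finite-rank operators on $L^2$ have kernels $\mathsf k_j(x,y)$. Applying (2.2) with $p=2$ and with $p$ large gives, for $j\ge1$,
$$\|\mathcal K_j\|_{L^2\to L^2}\lesssim1,\qquad\|\mathsf k_j(x,\cdot)\|_{L^2}\lesssim\ell_j^{-d/2},\qquad\|\mathsf k_j(x,\cdot)\|_{L^1}\lessapprox1.\tag{2.6}$$

**Correction.** Split the remaining interior points into groups $I_0,\dots,I_n$ of size $\asymp N$, and let
$$\widehat{\mathcal K}_jG=\frac{|\mathcal D|}{|I_j|}\sum_{i\in I_j}\mathsf k_j(\cdot,S_i)G(S_i).$$
Define
$$G_n=r,\qquad G_{j-1}=r-a\cdot\widehat{\mathcal K}_jG_j,\qquad\hat w_l=\widehat{\mathcal K}_0G_0,\qquad\hat v=v_0+\sum_l\hat w_l .$$
This uses $a$ and $r$ only at sample points.

## 3 Minimax error analysis

Sections 3.1–3.3 bound the error of $\hat v$. There, expectations are conditional on pilot points outside the exceptional event. Section 3.4 proves the lower bounds, and Section 3.5 gives the main result.

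### 3.1 Error decomposition

**Theorem 3.1.** *The estimator satisfies*
$$\big(\mathbb E\|\hat v-v_*\|^2_{H^s}\big)^{1/2}\lessapprox h^{m-s}+\max_l\Big\{\underbrace{\|\Pi_lw-\mathbb E\hat w_l\|_{H^s}}_{\varepsilon_{app}}+\underbrace{\big(\mathbb E\|\hat w_l-\mathbb E\hat w_l\|_{H^s}^2\big)^{1/2}}_{\varepsilon_{sta}}\Big\}.$$

*Proof.* We have $\|w-\sum_l\Pi_lw\|_{H^s}\lesssim h^{2-s}\|w\|_{H^2}\lessapprox h^{m-s}$. Apply the triangle inequality to the $\mathcal O(\log N)$ blocks. □

### 3.2 Approximation error

By independence of the groups, $\mathbb E\hat w_l=\Pi_lz_0$, where
$$z_n=\mathcal Sr,\qquad z_{j-1}=\mathcal S(r-a\cdot P_jJz_j).$$

**Lemma 3.1.** *For any scales $\ell_j\in[h^3,h]$, we have $w-z_0=u_0+E_0$ with*
$$\|u_0\|_{H^s}\lessapprox h^{m-s},\qquad\|E_0\|_{H^2}\lessapprox h^{\beta+2}+\sum_{j=1}^nh^{j\alpha}\ell_j^\beta .$$

*Proof.* Let $\hat{\mathcal L}u=0$ with $u=w$ on $\partial\mathcal D$. Then $w=u+\mathcal S(r-a\cdot Jw)$. Hence $w-z_j=u_j+E_j$, where
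$$\begin{aligned}u_n&=u,&u_{j-1}&=u-\mathcal S(a\cdot P_jJu_j),\\ E_n&=-\mathcal S(a\cdot Jw),\quad&E_{j-1}&=-\mathcal S\big(a\cdot(I-P_j)Jw+a\cdot P_jJE_j\big).\end{aligned}$$
The bound on $E_0$ follows from (2.2) and (2.3). The same estimates give $\|u_j\|_{W^{2,p}}\lessapprox h^\beta$ for every $p$.

Let $\delta$ be a smooth positive function on $\mathcal D$ that equals the distance to $\partial\mathcal D$ near the boundary. For $0<\theta<1$, we have $\hat{\mathcal L}\delta^\theta\ge c\delta^{\theta-2}-C$. Since $(\delta+h)^{-2}\le h^{-\theta}\delta^{\theta-2}$, comparison with $\delta^\theta+C\mathcal S1$ shows that
$$|F|\le(\delta+h)^{-2}\quad\Longrightarrow\quad\|\mathcal SF\|_\infty\lessapprox1.\tag{3.1}$$

We claim that $\|u_j\|_\infty\lessapprox h^m$ and $|\hat{\mathcal L}u_j|\lessapprox h^m(\delta+h)^{-2}$. For $j=n$, this follows from the maximum principle. If it holds for $j$, then
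$$|P_jJu_j|\lessapprox h^m(\delta+h)^{-2}.$$
Indeed, where $\delta\le Ch$ this follows from the global $W^{2,p}$ bound with $p$ large. Elsewhere it follows from the interior estimate on a ball of radius $\asymp\delta$. Now (3.1) gives the claim for $j-1$. Interpolation between $L^2$ and $H^2$ gives the bound on $u_0$. □

**Theorem 3.2.** *With the scales (2.5), $\varepsilon_{app}\lessapprox h^{\beta+g}$.*

*Proof.* Lemma 3.1 gives $\|E_0\|_{H^2}\lessapprox h^{\beta+g_\vartheta}$. Now use (2.4) and the inequalities $m-s\ge\beta+g$ and $(2-s)\vartheta+g_\vartheta\ge g$. □

### 3.3 Statistical error

Define the convex function
$$\Phi(g):=g+\sum_{j\ge1}\Big(\frac{d(g-j\alpha)}{2\beta}-\alpha\Big)_+,\qquad\Phi(0)=0.$$

**Theorem 3.3.** *If $\Phi(g)\le d/2$, then $\varepsilon_{sta}\lessapprox h^{\beta+g}$.*

*Proof.* Let $V_j=\sup_x(\mathbb E\,G_j(x)^2)^{1/2}$. Since $G_j$ is independent of the group $I_j$, (2.6) gives
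$$\mathbb E|\widehat{\mathcal K}_jG_j(x)|^2\lesssim\big(\|\mathsf k_j(x,\cdot)\|_{L^1}^2+N^{-1}\|\mathsf k_j(x,\cdot)\|_{L^2}^2\big)V_j^2\lessapprox h^{-dt_j}V_j^2 .$$
Thus $V_{j-1}\lessapprox h^\beta+h^{\alpha-dt_j/2}V_j$, and $V_n\lessapprox h^\beta$. Iterating, we get for all $j$
$$V_j\lessapprox h^{\beta-\sum_i(dt_i/2-\alpha)_+}=h^{\beta+g_\vartheta-\Phi(g_\vartheta)}.$$

Reveal the groups in the order $I_n,\dots,I_0$. Up to sign, the martingale increment of $\hat w_l$ at $I_j$ is the Monte Carlo error of applying
$$\mathcal K_0(a\cdot\mathcal K_1)\cdots(a\cdot\mathcal K_j):L^2\to H^s$$
to $G_j$. By (2.3), (2.4) and (2.6), this operator has Hilbert–Schmidt norm $\lesssim h^{(2-s)\vartheta-d\vartheta/2}$. The root mean square of the increment is at most $CN^{-1/2}V_j$ times this norm. Therefore
$$\varepsilon_{sta}\lessapprox h^{\beta+(2-s)\vartheta+g_\vartheta+(1-\vartheta)d/2-\Phi(g_\vartheta)}.$$
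Convexity gives $\Phi(g_\vartheta)\le(1-\vartheta)d/2$, and the result follows. □

### 3.4 Lower bounds

**Theorem 3.4.** *In the Hölder case, $\overline g\le\lambda$. Moreover, for all integers $K,k\ge1$,*
$$\beta+\overline g\le\beta q^K\,\frac{Kk+1}{\Sigma},\qquad q:=1+\frac{k\alpha}\beta,\quad\Sigma:=K+(k-1)\sum_{i=0}^{K-1}q^i .\tag{3.2}$$
*Both bounds hold already for equations with $\nu=0$, $\mu=0$ and $\psi=0$.*

Fix a cube $\mathcal D_0\Subset\mathcal D$ and $\varphi\in C_c^\infty(\mathcal D)$ equal to 1 on $\mathcal D_0$. Let $\mathcal G$ be the Dirichlet inverse of $-\Delta$. Let $\Gamma$ be the fundamental solution, so that
$$\Gamma_{11}(y):=\partial_1^2\Gamma(y)=c_d\,\frac{dy_1^2-|y|^2}{|y|^{d+2}},\qquad c_d>0 .$$
We construct two priors that usually generate the same data but give different means to
$$\mathcal I(v):=-\int_{\mathcal D}v\,\Delta\varphi .$$

**Parameters.** The scales in this construction are unrelated to (2.5). Fix $\varsigma>(Kk+1)/\Sigma$, then a large integer $C_*=C_*(d,K,k)$, and then a small $\epsilon>0$. Put
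$$M=\lceil N^\epsilon\rceil,\qquad\Lambda=M^{(K+1)^2},\qquad\ell_1=h^\varsigma,\qquad\tau=\Lambda^{C_*}\ell_1 .$$
For $2\le i\le K$, choose $\ell_i\asymp\ell_1^{q^{i-1}}$ with $\tau/\ell_i$ an integer. Let $\rho_i=\ell_i/\tau$ and $\eta_i=c\,\ell_i^\alpha$, where $c$ is a small constant. For small $\epsilon$ we have $\tau,\eta_1\le\Lambda^{-C_*}$. Define the amplitudes
$$\Theta_i:=\ell_1^\beta\prod_{j\le i}\eta_j^k\asymp\ell_1^{\beta q^i},\qquad\text{so that}\quad\Theta_{i-1}\asymp\ell_i^\beta .\tag{3.3}$$
Finally, define the frequencies
$$\Omega_i=M^{-i-1}\ \ (0\le i<K),\qquad\Omega_K=0,\qquad\theta_i=(\Omega_{i-1}-\Omega_i)/k\asymp M^{-i}.$$

**Geometry.** Pack $\mathcal D_0$ with $\asymp(\Lambda\tau)^{-d}$ disjoint cubes $Q$ of side $6\Lambda\tau$, called *boxes*. In a box with center $x_Q$, use the coordinates $y=(y',y_d)=(x-x_Q)/\tau$. The box contains the *slabs*
$$Z_i=(-2\Lambda,2\Lambda)^{d-1}\times(M^i,M^i+1),\qquad0\le i\le K.$$
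For $i\ge1$, tile $Z_i$ by cubic *cells* $\mathsf c$ of side $\rho_i$ with lower corners $y_{\mathsf c}$. A *row* is a maximal set of cells that differ by integer multiples of $e_1$.

Fix nonzero, nonnegative bumps $\phi_1,\dots,\phi_k\in C_c^\infty((0,1)^d)$. Their supports are small disjoint balls centered on a line parallel to $e_1$, so that $\Gamma_{11}(z-z')>0$ whenever $z,z'$ lie in different supports. Also fix nonzero, nonnegative $\chi\in C_c^\infty((-1,1)^{d-1})$ and $\zeta\in C_c^\infty((1,2))$.

**Priors.** Under $\mathbb P_\pm$, the boxes are independent. In each box, draw signs $\sigma_0,\dots,\sigma_K$ uniformly subject to $\sigma_0\cdots\sigma_K=\pm1$. Then, independently for each row of $Z_i$, draw signs $\xi_1,\dots,\xi_k$ uniformly subject to $\xi_1\cdots\xi_k=\sigma_i$. All cells of a row share these signs. In that box set
$$f=\ell_1^\beta\sigma_0f_0,\qquad f_0(y)=\cos(\Omega_0y_1)\,\chi(y'/\Lambda)\,\zeta(y_d),$$
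$$b_i=\eta_i\cos(\theta_iy_1)\sum_{\mathsf c\subset Z_i}\sum_{j=1}^k\xi_{\mathsf c,j}\,\phi_j\Big(\frac{y-y_{\mathsf c}}{\rho_i}\Big).$$
These functions vanish outside the boxes. Put $\kappa=I+(b_1+\dots+b_K)e_1e_1^{\mathrm T}$. The bumps have disjoint supports, size $\lesssim\eta_i$ and $x$-gradient $\lesssim\eta_i/\ell_i$. Hence $A\in\mathcal A_\omega$ when $c$ is small.

Let $\mathcal T=\partial_1^2\mathcal G$. The solution of (2.1) is the Neumann series
$$v=\mathcal G\sum_{\mathbf i}F_{\mathbf i},\qquad F_{\mathbf i}=b_{i_n}\mathcal T\cdots b_{i_1}\mathcal Tf.\tag{3.4}$$
The sum runs over all words $\mathbf i=(i_1,\dots,i_n)$ in the letters $1,\dots,K$, including the empty word. For each $p\in(1,\infty)$, it converges in $L^p$ when $N$ is large.

The next two lemmas are proved in Appendices B and C.

**Lemma 3.2.** *For every choice of signs, $\|v\|_{C^m(\bar{\mathcal D})}\le M$.*

**Lemma 3.3.** *We have $|\mathbb E_+\mathcal I(v)-\mathbb E_-\mathcal I(v)|\gtrsim\Theta_K\Lambda^{-d}$.*

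*Proof of Theorem 3.4.* **Step 1: The data have the same law.** Call $Z_0$ *exposed* if it contains a sample point. For $i\ge1$, call $Z_i$ exposed if some row has a sample point in a bump of each of the $k$ types. Call a box exposed if all its slabs are.

Any proper subfamily of uniform signs with a prescribed product consists of independent uniform signs. So the data in an unexposed slab are independent of $\sigma_0,\dots,\sigma_K$. In an unexposed box, the signs $\sigma_i$ of the exposed slabs are independent and uniform under both priors. Consequently, given sample locations that expose no box, the data have the same law under $\mathbb P_+$ and $\mathbb P_-$.

Exposing a box requires $Kk+1$ distinct sample points. The slab $Z_i$ has $\lesssim\Lambda^{d-2}\rho_i^{-d}$ rows, each of volume $\lesssim\Lambda\ell_i^d$ in the $x$ variables. A union bound shows that some box is exposed with probability at most
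$$\Lambda^C\,\tau^{-d}\cdot N\tau^d\prod_{i=1}^K\rho_i^{-d}(N\ell_i^d)^k\lesssim\Lambda^{C'}N^{Kk+1-\varsigma\Sigma}.$$
Here $C,C'$ depend only on $d,K,k$. For small $\epsilon$, this probability is at most $1/2$.

**Step 2: Proof of (3.2).** By Lemma 3.2, the equations with source $f/M$ and solution $v/M$ are admissible. Fix sample locations that expose no box. For any estimator, $Y=\mathcal I(\hat v)$ has the same law under both priors. Hence
$$\sum_\pm\mathbb E_\pm|Y-\mathcal I(v/M)|\ge M^{-1}|\mathbb E_+\mathcal I(v)-\mathbb E_-\mathcal I(v)|.$$
Since $|\mathcal I(z)|\lesssim\|z\|_{H^s}$, Lemma 3.3 gives
$$e_N\gtrsim M^{-1}\Lambda^{-d}h^{\varsigma\beta q^K}.$$
Letting $\epsilon\downarrow0$ and then $\varsigma\downarrow(Kk+1)/\Sigma$ proves (3.2).

**Step 3: The bound $\overline g\le\lambda$.** This is the classical bump argument; compare [7, 8]. Let $\mathcal L=-\Delta$. Take $2N$ disjoint cubes of side $\asymp h$ in $\mathcal D_0$, with rescaled copies $\Psi_i$ of one nonnegative bump. For independent uniform signs $\xi_i$, let
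$$v=N^{-\epsilon}h^\beta\sum_i\xi_i\mathcal G\Psi_i.$$
Schauder estimates give $\|v\|_{C^m}\le1$. At least $N$ signs are unobserved, so
$$e_N^2\ge N^{1-2\epsilon}h^{2\beta}\min_i\|\mathcal G\Psi_i\|_{H^s}^2.$$
Testing $\mathcal G\Psi_i$ against $\Delta\varphi$ gives $\|\mathcal G\Psi_i\|_{H^s}\gtrsim h^d$. Testing it against $\Delta\Psi_i$, whose $H^{-s}(\mathbb R^d)$ norm is $\lesssim h^{d/2-2+s}$, gives $\|\mathcal G\Psi_i\|_{H^s}\gtrsim h^{d/2+2-s}$. Thus $e_N\gtrsim N^{-\epsilon}h^{\beta+\lambda}$. □

### 3.5 Main result

Define
$$g_0:=\begin{cases}\sqrt{2\alpha\beta\,(1-2\alpha\beta/d^2)},&\alpha\beta\le d^2/4,\\ d/2,&\alpha\beta>d^2/4.\end{cases}$$
Note that $\min\{\sqrt{\alpha\beta},d/2\}\le g_0\le d/2$.

**Theorem 3.5.** *Let $d\ge2$, $m\ge3$ and $0\le s<2$. Put $\beta=m-2$ and $\lambda=\min\{2-s,d/2\}$.*

*(i) For $C^\alpha$ coefficients, with an absolute constant $C$,*
$$\min\{\lambda,g_0\}\le\underline g\le\overline g\le\min\Big\{\lambda,\ 3\sqrt{\alpha\beta},\ \big(1+C(\alpha/\beta)^{1/4}\big)\sqrt{2\alpha\beta}\Big\}.$$
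*In particular, $\underline g$ and $\overline g$ both equal $\sqrt{2\alpha\beta}+\mathcal O(\alpha^{3/4})$ as $\alpha\to0$. Both equal $\lambda$ if $\alpha\beta\ge\lambda^2$.*

*(ii) Suppose that $\omega(t)\ge c_\alpha t^\alpha$ on $[0,\operatorname{diam}\mathcal D]$ for every $\alpha\in(0,1]$, with $c_\alpha>0$. Then*
$$e_N(\omega)=N^{-(m-2)/d+o(1)}.$$
*Outside an event of negligible probability, this rate is attained, even in $C^2(\bar{\mathcal D})$, by every $v$ with $\|v\|_{C^m}\le2$ and $\widehat{\mathcal J}(v)\le N^{-1-2m/d}$.*

*Proof.* **Step 1.** Put $\gamma=2\alpha\beta/d$. Comparing the sum in $\Phi$ with an integral gives
$$\Phi(g)\le g+\frac{(g-\gamma)_+^2}{2\gamma}.$$
The right side is increasing and equals $d/2$ at $g=g_0$. Theorems 3.1–3.3 with $g=\min\{\lambda,g_0\}$ give $\underline g\ge g$.

**Step 2.** With $K=1$, (3.2) reads
$$\overline g\le\beta/k+(k+1)\alpha.\tag{3.5}$$
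Let $\varrho=\sqrt{\beta/\alpha}\ge1$ and $k=\lfloor\varrho\rfloor$. The right side of (3.5) is $\sqrt{\alpha\beta}\,(\varrho/k+(k+1)/\varrho)$. The last factor is convex in $\varrho\in[k,k+1]$ and equals $2+1/k\le3$ at both endpoints.

**Step 3.** Let $x=\alpha/\beta\in(0,1]$ and $K=k=\lceil(2/x)^{1/4}\rceil$. Then $q^K\le e^{k^2x}$. Also, $q^i\ge1+ikx$ gives $\Sigma\ge k^2(1+(k-1)^2x/2)$. Hence (3.2) yields
$$1+\frac{\overline g}\beta\le\frac{e^{k^2x}(1+k^{-2})}{1+(k-1)^2x/2}=1+\sqrt{2x}+\mathcal O(x^{3/4}).$$
Together with $\overline g\le\lambda$, this proves (i).

**Step 4.** In (ii), $\mathcal A_\omega$ contains a Hölder class of every exponent. The lower bound on $e_N$ therefore follows from (i) as $\alpha\to0$. The condition on $\widehat{\mathcal J}(v)$ makes all sampled residuals $\lesssim h^m$, so Lemma 2.1 applies to $v-v_*$. Such a $v$ can be selected measurably as in Section 2.3. □

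The loss of rate disappears if the method may choose its points.

**Proposition 3.1.** *For every $\alpha\in(0,1]$, there is a method using $\mathcal O(N)$ adaptively chosen random points whose root mean square $H^s$ error is $\lessapprox h^{\beta+\lambda}$.*

*Proof.* We use the von Neumann–Ulam scheme. In Section 2.3, take $\ell_j=h^3$ and $\mathcal K_0=\sum_l\Pi_l\mathcal S$. Draw $X_0$ uniformly, and draw $X_j$ with density proportional to $|\mathsf k_j(X_{j-1},\cdot)|$. Set $Y_n=r(X_n)$ and
$$Y_{j-1}=r(X_{j-1})-\|\mathsf k_j(X_{j-1},\cdot)\|_{L^1}\;a(X_{j-1})\cdot\frac{\mathsf k_j}{|\mathsf k_j|}(X_{j-1},X_j)\,Y_j,$$
omitting the last term if the kernel vanishes. By (2.3) and (2.6), $|Y_0|\lessapprox h^\beta$. Also $\mathbb E[Y_0\mid X_0]=\hat{\mathcal L}z_0(X_0)$.

Add to $v_0$ the average of $|\mathcal D|\,\mathsf k_0(\cdot,X_0)Y_0$ over $N$ independent chains. By Lemma 3.1 and the tail bound in Theorem 3.1, the bias is $\lessapprox h^{m-s}$. The variance is
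$$\lessapprox h^{2\beta}N^{-1}\sum_{i\le2N}i^{-2(2-s)/d}\lessapprox h^{2\beta+2\lambda}.\qquad\square$$

**Remark 3.1.** Take $d=m=3$ and $s=1/2$. Freely chosen points give the gain $3/2$ for every $\alpha$. By (3.5), independent uniform points are polynomially worse whenever $\alpha<1/3$. For $\alpha=0.01$, their gain lies between $0.14$ and $0.21$.

**Remark 3.2.** The lower bounds apply to every network and optimizer that uses the loss of [11] on a smooth domain. The upper bounds also assume $\mu\ge0$ and a modulus of continuity for $\nu$ and $\mu$, which [11] does not. They count samples only and make no claim about the cost of training.

## 4 Conclusion

For elliptic equations with smooth solutions and continuous coefficients, the training data of a PINN determine the solution at the rate $N^{-(m-2)/d+o(1)}$. Hölder continuity of order $\alpha$ improves $m-2$ by $\sqrt{2\alpha(m-2)}$ to leading order. For intermediate $\alpha$, our two bounds on this gain differ by a factor of at most 3, and its exact value remains open.

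## A Proof of Lemma 2.1

Put $\bar h=h\log N$. Cover $\mathcal D$ and $\partial\mathcal D$ by $\mathcal O(N)$ sets of diameter at most $\bar h$ and sampling probability $\gtrsim\bar h^d$. The pilot points miss a given set with probability at most $e^{-c\log^2N}$. So they are $\bar h$-dense outside an event of negligible probability.

By [17, Theorem 3.14], the value at $x$ of any polynomial of fixed degree is a linear combination of its values at pilot points in $B_x:=B_{C\bar h}(x)\cap\mathcal D$, with weights of bounded $\ell^1$ norm. Taylor's formula then gives
$$|u(x)|\lesssim\bar h^j\|u\|_{C^j}+\max_{\text{pilot }S_i\in B_x}|u(S_i)|.\tag{A.1}$$
The same argument in boundary charts gives $\|w\|_{C(\partial\mathcal D)}\lesssim\bar h^m$. By interpolation, $\|w\|_{C^2(\partial\mathcal D)}\lesssim\bar h^\beta$.

Apply (A.1) with $j=\beta$ to $u=A(x)\cdot Jw(\cdot)$. This gives
$$|\mathcal Lw(x)|\lesssim\bar h^\beta+\omega(C\bar h)\sup_{B_x}|Jw|.$$
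Taylor's formula and the equivalence of norms on polynomials give
$$\sup_{B_x}|Jw|\lesssim\bar h^\beta+\bar h^{-d/p}\|Jw\|_{L^p(B_x)}.\tag{A.2}$$
Take $L^p$ norms in $x$ and use (2.2):
$$\|w\|_{W^{2,p}}\lesssim\bar h^\beta+\omega(C\bar h)\|w\|_{W^{2,p}} .$$
For large $N$ the last term is absorbed. Then (A.2) gives $\|w\|_{C^2}\lesssim\bar h^{\beta-d/p}$, and $p$ is arbitrary. □

## B Proof of Lemma 3.2

By (3.4), $\|D^2v\|_{L^p(\mathcal D)}\lesssim\ell_1^\beta$. For $1\le j\le K$, let $U_j$ be the $\tau$-neighborhood, in the $x$ variables, of all the slabs $Z_j$. We claim that on $U_j$,
$$D^2v=W+W',\qquad\|W\|_{L^p(U_j)}\lesssim\ell_j^\beta,\qquad\|W'\|_{L^2(U_j)}\text{ is negligible}.\tag{B.1}$$

**Step 1: Small terms.** The words that contain each of $1,\dots,j-1$ at least $k$ times contribute $\lesssim\Theta_{j-1}\asymp\ell_j^\beta$ in $L^p$. The same holds for all words longer than a suitable constant $n_0$. These words form $W$.

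It remains to treat a word $\mathbf i$ of length at most $n_0$ in which some letter $i<j$ occurs fewer than $k$ times. There are only polynomially many boxes, so we may restrict $f$ to one box. We work in its $y$ coordinates.

**Step 2: Splitting the kernel.** Let $R=M^{i+1/2}$. Split each entry of $D^2\mathcal G$, including $\mathcal T$, into a near part and a far part. The near part is convolution with the corresponding entry of $D^2\Gamma$ times a smooth cutoff that equals 1 on $B_{R/2}$ and is supported in $B_R$. Its Fourier multiplier is uniformly bounded.

The far part consists of the rest of $D^2\Gamma$ and the smooth part of the Green kernel. We multiply the latter by $\varphi$ in the source variable, which does not affect sources in $\mathcal D_0$. The far part is then bounded from $L^2(\mathbb R^d)$ to $L^2(\mathcal D_0)$. The derivatives of order $t$ of its kernel in the source variable $z$ are $\lesssim(R+|y-z|)^{-d-t}$.

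Suppose that all $y_1$-frequencies of $F\in L^2$ have modulus $\gtrsim M^{-i}$. Then $F=\partial_1^tF_t$ with $\|F_t\|_2\lesssim M^{it}\|F\|_2$. Integration by parts and Young's inequality show that the far part maps $F$ to a function of $L^2$ norm
$$\lesssim(M^i/R)^t\|F\|_2=M^{-t/2}\|F\|_2\qquad\text{for every }t\ge1.\tag{B.2}$$

**Step 3: Frequencies.** For a prefix $\mathbf i'$ of $\mathbf i$, define $F^{\rm near}_{\mathbf i'}$ as in (3.4), using only near parts. It is supported within distance $n_0R\ll\Lambda$ of $\operatorname{supp}f_0$. In that region, $b_l$ agrees with $\cos(\theta_ly_1)$ times a bounded function that is 1-periodic in $y_1$.

Up to a negligible $L^2$ error, $f_0$ has frequencies within $M^{-K-1}$ of $\pm\Omega_0=\pm k\sum_l\theta_l$. Convolution does not enlarge the spectrum. So, up to a negligible error, $F^{\rm near}_{\mathbf i'}$ has frequencies within $M^{-K-1}$ of the sets
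$$\pm\sum_l(k+n_l)\theta_l+2\pi\mathbb Z,\qquad n_l\in\mathbb Z,\quad|n_l|\le n_0,\quad|n_i|<k .$$
The first nonzero coefficient $k+n_l$ has $l\le i$, and its term dominates the sum. The sum is also $\mathcal O(1/M)$. Hence all these frequencies have modulus $\gtrsim M^{-i}$.

By (B.2) and telescoping, replacing every operator in $D^2\mathcal GF_{\mathbf i}$ by its near part causes a negligible error on $\mathcal D_0$. The resulting function is supported within distance $(n_0+1)R\ll M^j$ of $\operatorname{supp}f_0$, so it vanishes on $U_j$. This proves (B.1).

**Step 4: Higher derivatives.** Let $x$ lie in a fixed compact neighborhood of $\bar{\mathcal D}_0$ in $\mathcal D$. Put $\ell=\ell_j$ if $x$ is within $\tau/2$ of a slab $Z_j$ with $j\ge1$, and put $\ell=\ell_1$ otherwise. On $B_\ell(x)$, we have $f=0$ in the first case and $\kappa=I$ in the second. In both cases, for each $t\ge0$,
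$$|D^t\kappa|\lesssim\ell^{-t},\qquad|D^tf|\lesssim\ell^{\beta-t},\qquad\ell^{-d/2}\|D^2v\|_{L^2(B_\ell(x))}\lesssim\ell^{\beta-d/p}.$$
Subtract an affine function from $v$, rescale the ball to unit size, and apply Poincaré's inequality and interior regularity. This gives $|D^tv(x)|\lesssim\ell^{m-t-d/p}$ for $2\le t\le m$.

Outside that neighborhood, $v$ is the Green potential of a function supported in $\mathcal D_0$ with bounded $L^1$ norm. Its derivatives are therefore bounded up to $\partial\mathcal D$. Finally, $\|v\|_{C^1}\lesssim\|v\|_{W^{2,p}}\lesssim1$. Taking $p$ large gives $\|v\|_{C^m}\le M$. □

## C Proof of Lemma 3.3

**Step 1: The surviving terms.** By (3.4), $\mathcal I(v)=\sum_{\mathbf i}\int F_{\mathbf i}$. Expand each term into monomials in the signs. Each monomial contains the sign $\sigma_0$ of exactly one box $Q$.

Conditional on the signs $\sigma$, a monomial in the signs of one row of $Z_i$ has mean 1 if all $k$ exponents are even. It has mean $\sigma_i$ if all are odd, and mean 0 otherwise. A nonzero total mean therefore requires every slab $Z_1,\dots,Z_K$ of $Q$ to contain a row with all exponents odd. In particular, every letter must occur at least $k$ times.

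Words with this property and length greater than $Kk$ contribute $\mathcal O(\Theta_K\eta_1)$, by the $L^2$ bound on $\mathcal T$. At length $Kk$, a surviving monomial uses one row in each slab of $Q$ and each bump type in that row once. Its mean is $\pm1$. Hence
$$\mathbb E_\pm\mathcal I(v)=\pm\Theta_K\tau^d\sum_QI_Q+\mathcal O(\Theta_K\eta_1).\tag{C.1}$$
Here $I_Q$ is the sum of the surviving integrals in the $y$ variables, with signs and amplitudes removed. In these variables, the off-diagonal kernel of $\mathcal T$ is $\Gamma_{11}(y-z)+\mathcal O(\tau^d)$.

**Step 2: Averaging the cells.** Each integral in $I_Q$ follows a path from $Z_0$ through $Kk$ disjoint bumps. Call a step *short* if it stays in one cell. The kernel is $\mathcal O(\rho_i^{-d})$ on a short step in $Z_i$, and $\mathcal O(1)$ on every other step.

A path with $n_i\le k-1$ short steps in $Z_i$ contributes $\lesssim\Lambda^{d-1}\prod_i\rho_i^{d(k-n_i)}$. There are at most $\Lambda^C\prod_i\rho_i^{-d}$ paths, where $C$ denotes constants independent of $C_*$. So the paths with some $n_i<k-1$ contribute $\mathcal O(\Lambda^C\rho_1)$ in total. The $\mathcal O(\tau^d)$ part of the kernel contributes $\mathcal O(\Lambda^C\tau)$.

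Each remaining path visits the $k$ bumps of $Z_i$ consecutively, within one cell. Freeze the cosines and the kernels between slabs at the cell corners. These factors are bounded and Lipschitz, so the total error is $\mathcal O(\Lambda^C\rho_1)$. Integrating within a cell and summing over the orders of its bumps gives $c_*\rho_i^d$, where
$$c_*=\sum_{\pi\in\mathfrak S_k}\int\prod_{j=1}^k\phi_{\pi(j)}(z_j)\prod_{j=1}^{k-1}\Gamma_{11}(z_{j+1}-z_j)\,\mathrm dz>0 .$$
The sums over cells are Riemann sums. With $\bar b_i=\cos^k(\theta_iy_1)\mathbf 1_{Z_i}$, we obtain
$$I_Q=c_*^KI+\mathcal O(\Lambda^{C-C_*}),\qquad I=\int f_0\,G,\tag{C.2}$$
where
$$G=\sum_{\pi\in\mathfrak S_K}\Gamma_{11}*\big(\bar b_{\pi(1)}\,\Gamma_{11}*(\cdots\Gamma_{11}*\bar b_{\pi(K)})\big).$$

**Step 3: No cancellation.** Between different slabs, $|\Gamma_{11}(y)|\lesssim(1+|y'|)^{-d}$. This bound is integrable over $\mathbb R^{d-1}$, with tail $\mathcal O(1/\Lambda)$ beyond $\Lambda/K$. Replacing $Z_1,\dots,Z_K$ by infinite horizontal slabs therefore changes $I$ by $\mathcal O(\Lambda^{d-2})$.

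For infinite slabs we use
$$\int_{\mathbb R^{d-1}}\Gamma_{11}(y',t)e^{-\mathrm i\Omega y_1}\,\mathrm dy'=-\frac{|\Omega|}2e^{-|\Omega||t|},\qquad t\ne0 .$$
The Fourier coefficients of $\cos^k$ are nonnegative. So, on $Z_0$,
$$(-1)^KG=\sum_\Omega G_\Omega(y_d)e^{\mathrm i\Omega y_1},\qquad0\le G_\Omega\lesssim1,$$
where $\Omega=\sum_in_i\theta_i$ with integers $|n_i|\le k$. A frequency other than $\pm\Omega_0$ differs from both by $\gtrsim M^{-K}$. Since $\Lambda M^{-K}\ge M$ and $\chi$ is smooth, its contribution to $I$ is negligible.

To bound $G_{\Omega_0}$ from below, keep only the identity permutation and the harmonic $e^{\mathrm ik\theta_iy_1}$ of each $\bar b_i$. The wave passing from $Z_i$ to $Z_{i-1}$ then has frequency $\Omega_{i-1}=M^{-i}$ and travels a distance at most $M^i$. Thus
$$G_{\Omega_0}\gtrsim\prod_{i=0}^{K-1}\Omega_i=M^{-K(K+1)/2},$$
and
$$(-1)^KI\ge c\Lambda^{d-1}M^{-K(K+1)/2}-C\Lambda^{d-2}\ge1 .$$
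For large $C_*$, (C.2) gives $(-1)^KI_Q\gtrsim1$ for every box. There are $\asymp(\Lambda\tau)^{-d}$ boxes and $\eta_1\le\Lambda^{-C_*}$, so (C.1) proves the lemma. □
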